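# Sharp Residual Estimates for Band Toeplitz Preconditioners when the Generating Function Has Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the product of a positive Lipschitz function and a nonnegative trigonometric polynomial whose zero of highest order, $2l\ge2$, is at the origin. We study the preconditioned conjugate gradient method for $T_n[f]x=b$, in exact arithmetic and with zero initial guess. The preconditioner is a band Toeplitz matrix $T_n[g]$ for which $f/g$ lies between two positive constants, so the preconditioned condition number is bounded. Suppose that $g$ is fixed, $f/g$ is not constant, and $b$ is the vector of all ones. We prove that the relative Euclidean residual after $q$ steps has exact order $n^{l-1/2}\rho^q$, where $\rho$ is the classical convergence factor and $q$ ranges from 1 to a small power of $n$. The usual stopping test is therefore met after $(l-\frac12)\log n/\log(1/\rho)+O(1)$ steps. Every method that uses the same Krylov spaces stagnates during all but $O(\log\log n)$ of these steps. If $g$ may vary with $n$, with uniform bounds on $f/g$ and band-width $O(\log n)$, then a bounded number of steps is attainable if and only if $f$ is analytic.

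**Abbreviated Title.** Residuals of Band Toeplitz Preconditioning

**Key words.** Toeplitz matrix, band preconditioner, conjugate gradient method, stopping criterion, boundary layer

**AMS(MOS) subject classifications.** 65F10, 65F08, 47B35

## 1. Introduction.

This paper is about the number of iterations that the preconditioned conjugate gradient (PCG) method spends on a Toeplitz system $T_nx=b$ whose generating function $f\ge0$ has zeros. A zero of order $2l$ makes $\kappa(T_n)$ grow like $n^{2l}$. Chan [3] took as preconditioner the band Toeplitz matrix $C_n$ generated by a trigonometric polynomial $g$ with the same zeros, and proved that $\kappa(C_n^{-1}T_n)$ is bounded. Di Benedetto, Fiorentino and Serra [8] analyzed the preconditioned spectrum further. Chan and Tang [5] optimized $g$ by the Remez algorithm, and Serra [15] obtained superlinear convergence by letting the band-width grow. These methods are regarded as $O(n\log n)$ solvers; see the survey [4] and, for a recent extension, [9].

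The theory behind this operation count concerns the energy norm of the error. In computations, however, one stops when the residual satisfies $\|r_q\|_2\le\epsilon\|b\|_2$, and $b$ is often the vector of all ones; see [3, §7] and [12, §5]. For $f=\theta^4$ and $n=16,32,\dots,512$, Table 1 of [3] lists $8,15,20,24,27,29$ iterations, and these numbers are interpreted there as tending to a limit. We ask whether they do.

Passing from one norm to the other costs a factor $\kappa(T_n)^{1/2}$. This gives $\|r_q\|_2\le cn^l\rho^q\|b\|_2$, where $\rho$ is the usual convergence factor, and hence at most $O(\log n)$ iterations. Logarithmic upper bounds of this kind are familiar; see Chan and Yeung [6] and Sarkis and Szyld [14]. It is also known that spectral equivalence need not give good bounds in the Euclidean norm; see Manteuffel and Parter [10] for the role of boundary conditions, and Cai and Zou [2] for Schwarz methods. These facts do not bound an iteration count from below, and Spillane, Matalon and Szyld [16] show that pessimistic Euclidean bounds can be misleading. We know of no earlier lower bound of the kind proved here for band Toeplitz preconditioners.

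We will show that the counts of [3] are unbounded in exact arithmetic. Under assumptions (1) and (2) below, with $g$ fixed, $f/g$ nonconstant and $b$ the vector of all ones, their number is
$$\frac{(l-\frac12)\log n+\log(1/\epsilon)}{\log(1/\rho)}+O(1).$$
The reason is a boundary layer. The first entry of $C_n^{-1}b$ has order $n^l$, and the first PCG step leaves a residual of this height near the ends of the vector. The spectral measure of this layer fills the whole range of $f/g$, so no polynomial can remove it faster than at the Chebyshev rate.

The paper is arranged as follows. In §2 we factor the preconditioned matrix and prove an interpolation inequality. In §3 we compute the spectral measure of the boundary layer. The two-sided residual estimate, and the stagnation of all Krylov methods, are proved in §4. In §5 we assume a unique zero. There we treat random right hand sides and, for the preconditioner of [3] with $f/g$ even and strictly monotone on $[0,\pi]$, we find the exact asymptotic constant. Growing band-widths are considered in §6, and §7 returns to the table in [3].

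We first fix the notation. Put $z=e^{i\theta}$, and identify $\mathbb C^n$ with the space $\mathcal P_n$ of polynomials in $z$ of degree less than $n$. The norm $\|\cdot\|$ of $L^2(d\theta/2\pi)$ is then the Euclidean norm. If $P_n$ is the orthogonal projection onto $\mathcal P_n$, then $T_n[f]x=P_n(fx)$. We assume that
$$f=|a_c|^2F,\qquad a_c(z)=\prod_{i=1}^k(1-\bar z_iz)^{l_i},\tag{1}$$
where $F$ is positive, periodic and Lipschitz, the points $z_1=1,z_2,\dots,z_k$ on the unit circle are distinct, and $l=l_1\ge l_i\ge1$. Taking $z_1=1$ is only a normalization [3, Lemma 2]. We write $T_n=T_n[f]$ and $C_n=T_n[g]$, where
$$g=|a_c|^2G,\qquad K^{-1}\le G\le K,\tag{2}$$
and $G$ is a trigonometric polynomial. The choice in [3] is $G=1$. Let $d$ be the degree of $g$. We allow $G$ and $d$, but not $K$, to depend on $n$. Set
$$h=\frac fg,\quad h_i=h(z_i),\quad \alpha=\min h,\quad\beta=\max h,\quad\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.$$
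Except in §6, we suppose that $\alpha<\beta$.

The letter $c$ denotes positive constants that depend only on $f$ and $K$. Let $\Lambda$ be any number with $\Lambda\ge2d/\rho$. We write $X\lesssim Y$ for $X\le\Lambda^cY$, and $X\approx Y$ if also $Y\lesssim X$. For fixed $g$ one may take $\Lambda$ constant, and these symbols then have their usual meaning. In §§2–5 we assume that
$$n\ge n_0,\qquad\Lambda\le n^\eta,\tag{3}$$
where $\eta>0$ is sufficiently small and $n_0$ is sufficiently large, both depending only on $f$ and $K$. Note that $1/(\beta-\alpha)\lesssim1$, and that $\operatorname{Lip}(h)\lesssim1$ by Bernstein's inequality.

We need some facts from approximation theory [7]. The Jackson mean $\mathcal J_m\varphi$ is the convolution of $\varphi$ with a nonnegative trigonometric polynomial of degree at most $m$ and mean one. It satisfies $\|\varphi-\mathcal J_m\varphi\|_\infty\le c\operatorname{Lip}(\varphi)/m$. Next put
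$$\lambda(t)=\tfrac12(\alpha+\beta)-\tfrac12(\beta-\alpha)\cos t,$$
and define the Chebyshev polynomials $\psi_j$ by $\psi_j(\lambda(t))=\cos jt$. Then $\psi_j(0)=(\rho^{-j}+\rho^j)/2$. For a polynomial $\phi(\lambda)$, the norm $\|\phi\|_\infty$ is taken over $[\alpha,\beta]$. If $q\ge1$, $\deg\phi\le q$ and $\lambda_0\in[\alpha,\beta]$, the inequalities of Bernstein and Markov give
$$|\phi(0)|\le\rho^{-q}\|\phi\|_\infty,\qquad\|\phi\|_\infty\lesssim q^2\|(\lambda-\lambda_0)\phi\|_\infty.\tag{4}$$

## 2. Properties of the Preconditioned System.

By the Fejér–Riesz theorem, $g=|a|^2$ with $a=a_ca_o$, where the polynomial $a_o$ has no zeros in the closed unit disk. Both $a_o$ and $1/a_o$ are bounded there by $\sqrt K$, and $\operatorname{Lip}(1/a_o)\lesssim1$.

Define $A:\mathcal P_n\to L^2$ by $Ax=ax$, so that $A^*u=P_n(\bar au)$. Let $\Pi$ be the orthogonal projection onto $V=a\mathcal P_n$, and let $Bu=\Pi(hu)$ for $u\in V$. Then $B$ is Hermitian with spectrum in $[\alpha,\beta]$, and
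$$C_n=A^*A,\qquad T_n=A^*BA,\qquad AC_n^{-1}A^*=\Pi.$$
Put
$$w=AC_n^{-1}b=\sum_jw_jz^j,$$
so that $A^*w=b$. Let $\mathcal K_q$ be the span of $(C_n^{-1}T_n)^jC_n^{-1}b$ for $0\le j<q$. The residuals of the vectors $x\in\mathcal K_q$ are exactly
$$b-T_nx=A^*p(B)w,\qquad\deg p\le q,\quad p(0)=1.\tag{5}$$

PCG with zero initial guess selects the polynomial $p_q$ for which $u^{(q)}=p_q(B)w$ minimizes $\langle B^{-1}u,u\rangle$. Its residual is $r_q=A^*u^{(q)}$. Thus $u^{(q)}$ is orthogonal to $\phi(B)w$ whenever $\deg\phi<q$, and
$$\|r_q\|\le c\|u^{(q)}\|,\qquad\|u^{(q)}\|\le c\|p(B)w\|\quad\text{for all }p\text{ as in (5)}.\tag{6}$$

The Taylor coefficients of $1/a_c$ are $O(j^{l-1})$. Hence $\|x\|\le cn^l\|u\|$ for $u=ax\in V$. Since $\|u\|^2=\langle A^*u,x\rangle$, we obtain
$$\|u\|\le cn^l\|A^*u\|,\qquad u\in V.\tag{7}$$
Taking $p=\psi_q/\psi_q(0)$ in (6) now gives the standard bound, which does not require (3):
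$$\|r_q\|\le cn^l\rho^q\|b\|.\tag{8}$$

To improve it, let
$$\sigma(z)=\prod_{i=1}^k(1-\bar z_iz),\qquad\omega(\lambda)=\prod_{i=1}^k(\lambda-h_i),\qquad L=\lceil2n/3\rceil.$$

**Lemma 1.** *There is $\delta=\delta(f)>0$ such that, for all integers $1\le m\le\delta n$ and all $u=\sum u_jz^j\in L^2$,*
$$|u_j|\lesssim m^{l-1/2}\|A^*u\|+m^{-1/2}\|u\|,\qquad0\le j\le L,\tag{9}$$
$$\|P_L(\bar\sigma u)\|\lesssim m^{l-1}\|A^*u\|+m^{-1}\|u\|.\tag{10}$$

**Proof:** We construct an approximate inverse of $a$. Let $D(z)=(1+z+\dots+z^{m-1})/m$. On the unit circle,
$$|D|\le\min\Big(1,\frac2{m|1-z|}\Big),\qquad|1-D|\le\min(2,m|1-z|).$$
The polynomial $E=\prod_i(1-D(\bar z_iz))^{l_i}$ is divisible by $a_c$. Hence $e=(E/a_c)\,\mathcal J_m(1/a_o)$ is a polynomial of degree at most $cm$. Put
$$y=1-ae=(1-E)+Ea_o\big(1/a_o-\mathcal J_m(1/a_o)\big).$$
Let $\tau(z)=\min(m,\max_i|z-z_i|^{-1})$, so that $\tau\ge\frac12$. Then $|e|\lesssim\tau^l$, $|y|\lesssim\tau/m$ and $|\sigma|\tau\le c$. It follows that
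$$\|e\|\lesssim m^{l-1/2},\quad\|y\|\lesssim m^{-1/2},\quad\|\sigma e\|_\infty\lesssim m^{l-1},\quad\|\sigma y\|_\infty\lesssim m^{-1}.$$
If $\delta$ is small and $\xi$ is a polynomial of degree at most $L+k$, then $e\xi\in\mathcal P_n$. Therefore
$$\langle u,\xi\rangle=\langle A^*u,e\xi\rangle+\langle u,y\xi\rangle.$$
Take $\xi=z^j$ to get (9), and let $\xi$ range over $\sigma\mathcal P_L$ to get (10). □

If $u\perp V$, then $A^*u=0$, and (9) gives $|u_j|\lesssim n^{-1/2}\|u\|$ for $0\le j\le L$. By duality,
$$\|y-\Pi y\|\lesssim(M/n)^{1/2}\|y\|,\qquad y\in\mathcal P_M,\quad M\le L.\tag{11}$$

The next result is a discrete inequality of Gagliardo–Nirenberg type. It will be used for both the upper and the lower bounds.

**Theorem 1.** *For all $u\in V$,*
$$\|\omega(B)u\|\lesssim\|A^*u\|^{1/(2l)}\,\|u\|^{1-1/(2l)}.\tag{12}$$

**Proof:** Let $u=ax\ne0$, and denote the right hand side of (12) by $X$. By (7), there is an integer $1\le m\le\delta n$ comparable to $(\|u\|/\|A^*u\|)^{1/l}$. For this $m$, the right hand sides of (9) and (10) are $\lesssim X$.

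On the circle, $\sigma$ is a unimodular multiple of $z^k\bar\sigma$. Using (9) for the first $k$ coefficients of $\sigma u$ and (10) for the others, we get $\|P_L(\sigma u)\|\lesssim X$. Since $1/a_o$ is analytic and bounded, also $\|P_L(\sigma a_cx)\|\lesssim X$.

Now replace $x$ by $x^\#=z^{n-1}\bar x$. We have $\|ax^\#\|=\|ax\|$ and $C_nx^\#=(C_nx)^\#$, so $X$ is unchanged. Up to a unimodular factor, the coefficients of $\sigma a_cx^\#$ are those of $\sigma a_cx$, conjugated and reversed. There are at most $n+d+k\le2L$ of them. Hence
$$\|\sigma a_cx\|\lesssim X.\tag{13}$$

Let $\ell_i$ be the Lagrange polynomials for the nodes $z_1,\dots,z_k$, and put $x^{(i)}=P_n(\ell_ix)$. Then $\sum_ix^{(i)}=x$, and $(z-z_i)\ell_i$ is a constant multiple of $\sigma$. The difference $\ell_ix-x^{(i)}$ involves only the last $k-1$ coefficients of $x$. These are $\lesssim X$, because a fixed triangular system determines them from the last coefficients of $\sigma a_cx$. Thus, by (13),
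$$\|(B-h_i)ax^{(i)}\|\le\|(h-h_i)ax^{(i)}\|\lesssim\|(z-z_i)ax^{(i)}\|\lesssim X.$$
Apply the remaining factors of $\omega(B)$, which are bounded, and sum over $i$. □

**Corollary.** *For every $b$ and every $q\ge k$, we have $\|r_q\|\lesssim n^{l-1/2}\rho^q\|b\|$.*

**Proof:** By (7) and (12), $\|\omega(B)w\|\lesssim n^{l-1/2}\|b\|$. In (6), take $p=\omega\psi_{q-k}/(\omega(0)\psi_{q-k}(0))$. □

## 3. The Boundary Layer.

Let $P_+$ be the projection onto the Hardy space $H^2$. Let $T[\varphi]y=P_+(\varphi y)$ be the Toeplitz operator on $H^2$ with symbol $\varphi$, and write $\mathcal T=T[h]$. Put
$$\tilde h=\frac{h-h_1}{1-z},\qquad v=P_+\tilde h.$$
Then $\|\tilde h\|_\infty\lesssim1$. Formally, $v$ is the result of applying $\mathcal T-h_1$ to the infinite vector of ones.

Let $\nu$ be the spectral measure of $v$ for $\mathcal T$. We write $\|\phi\|_\nu=\|\phi(\mathcal T)v\|$ for the norm of $L^2(\nu)$. The following formula is a boundary limit of the resolvent formula that underlies Rosenblum's spectral theory of Toeplitz operators [13].

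**Lemma 2.** *Let $E_\lambda$ be the set of $\theta$ for which $\lambda$ lies strictly between $h_1$ and $h(\theta)$. Then $\nu$ has the density*
$$\nu'(\lambda)=\frac{|\lambda-h_1|}{2\pi}\int_{E_\lambda}\frac{d\theta}{|1-e^{i\theta}|^2}.\tag{14}$$

**Proof:** Put $\varphi=h-h_1$. For $0<r<1$, let
$$k_r=\frac1{1-rz},\qquad I_j(r)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\varphi^j\,d\theta}{|1-re^{i\theta}|^2}.$$
For small real $t$, write $1-t\varphi=|\Phi|^2$ with $\Phi$ and $1/\Phi$ bounded and analytic. Then $(I-tT[\varphi])^{-1}=T[1/\Phi]T[1/\bar\Phi]$ and $T[1/\bar\Phi]k_r=k_r/\overline{\Phi(r)}$. Poisson's formula for $\log|\Phi(r)|^2$ gives
$$\langle(I-tT[\varphi])^{-1}k_r,k_r\rangle=\frac1{1-r^2}\exp\Big((1-r^2)\sum_{j\ge1}\frac{t^j}jI_j(r)\Big).$$

We have $|\varphi|\lesssim|1-z|\le2|1-rz|$. As $r\to1$, therefore, $I_1(r)=O(\log\frac1{1-r})$ and $I_j(r)\to I_j(1)$ for $j\ge2$. Also $T[\varphi]k_r\to v$ in norm. Comparing the coefficients of $t^{j+2}$ and letting $r\to1$, we find that for all $j\ge0$,
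$$\langle T[\varphi]^jv,v\rangle=\frac{I_{j+2}(1)}{j+2}=\frac1{2\pi}\int_{-\pi}^\pi\int_{h_1}^{h(\theta)}(\lambda-h_1)^{j+1}\,d\lambda\,\frac{d\theta}{|1-e^{i\theta}|^2}.$$
By Fubini's theorem these are the moments of (14) about $h_1$. Both measures have compact support, so they coincide. □

**Lemma 3.** *If $q\ge1$ and $\deg\phi\le q$, then*
$$|\phi(0)|\lesssim\rho^{-q}\|\phi\|_\nu,\qquad\|\phi\|_\infty\lesssim q^7\|\phi\|_\nu.\tag{15}$$

**Proof:** If $h_1<\lambda<\beta$, then $E_\lambda$ contains an arc of length $(\beta-\lambda)/\operatorname{Lip}(h)$. The analogous statement holds for $\alpha<\lambda<h_1$. Hence $\nu'\gtrsim|\Omega|$ on $(\alpha,\beta)$, where $\Omega=(\lambda-h_1)(\lambda-\alpha)(\lambda-\beta)$. It follows that
$$\int_0^\pi|(\Omega\phi)(\lambda(t))|^2dt\lesssim\|\phi\|_\nu^2.$$
Expand $\Omega\phi$ in $\psi_0,\dots,\psi_{q+3}$. The Cauchy–Schwarz inequality gives $|\Omega(0)\phi(0)|\lesssim\rho^{-q}\|\phi\|_\nu$ and $\|\Omega\phi\|_\infty\lesssim q^{1/2}\|\phi\|_\nu$. Now use $|\Omega(0)|\ge\alpha^3$, and apply the second inequality in (4) three times. □

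Next we compare $B$ with $\mathcal T$. From now on, $M=\lfloor n^{1/8}\rfloor$.

**Lemma 4.** *If $\deg\phi\le n^{2\eta}$, there is $y_\phi\in\mathcal P_M$ such that*
$$\|\phi(\mathcal T)v-y_\phi\|+\|\phi(B)\Pi v-y_\phi\|\le n^{-1/40}\|\phi\|_\infty.$$

**Proof:** For $m\ge1$ let $h_\circ=\mathcal J_mh$, and define $\mathcal T_\circ$, $\tilde h_\circ$ and $v_\circ$ from $h_\circ$ as above. The range of $h_\circ$ lies in $[\alpha,\beta]$, and $\tilde h_\circ$ is a trigonometric polynomial with frequencies between $-m$ and $m-1$. Also $\|\tilde h_\circ\|_\infty\lesssim1$ and $|\tilde h-\tilde h_\circ|\lesssim\min(1,1/(m|1-z|))$, so that
$$\|\tilde h-\tilde h_\circ\|\lesssim m^{-1/2}.\tag{16}$$

Take $m=\lfloor n^{1/16}\rfloor$ and $y^{(j)}=\psi_j(\mathcal T_\circ)v_\circ$ for $j\le n^{2\eta}$. Then $\|y^{(j)}\|\lesssim1$ and $y^{(j)}\in\mathcal P_{(j+1)m}\subset\mathcal P_M$. By (11),
$$\|\mathcal Ty^{(j)}-\mathcal T_\circ y^{(j)}\|+\|B\Pi y^{(j)}-\Pi\mathcal T_\circ y^{(j)}\|+\|\Pi y^{(j)}-y^{(j)}\|\lesssim m^{-1}.$$
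Thus $y^{(j)}$ and $\Pi y^{(j)}$ satisfy the Chebyshev recurrences for $\mathcal T$ and $B$, respectively, with defects $\lesssim m^{-1}$. Their starting values differ from $v$ and $\Pi v$ by $\lesssim m^{-1/2}$. Each defect is propagated to step $j$ by a Chebyshev polynomial of the second kind, whose norm is at most $j+1$. Hence
$$\|\psi_j(\mathcal T)v-y^{(j)}\|+\|\psi_j(B)\Pi v-y^{(j)}\|\lesssim(j+1)^2m^{-1/2}.$$
The Chebyshev coefficients of $\phi$ are at most $2\|\phi\|_\infty$ in modulus. Summing gives an error $\lesssim n^{6\eta-1/32}\|\phi\|_\infty$, which suffices by (3). □

We call $b$ *flat* if $w_0\ne0$ and the polynomial $s=(1-z)w/w_0$ satisfies
$$\|s\|\lesssim1,\qquad\|P_{\lfloor n^{1/4}\rfloor}(s-1)\|\lesssim n^{-1/4}.\tag{17}$$
This says that $w$ is nearly constant near its left end, and that its differences are controlled by its end value. The exponent of $\Lambda$ implicit in (17) is fixed once, large enough for the two examples verified in §4 and §5. For flat $b$ we put
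$$\tilde v=(B-h_1)w/w_0=\Pi(\tilde hs),$$
so that $\|\tilde v\|\lesssim1$.

**Lemma 5.** *If $b$ is flat and $\deg\phi\le2n^\eta$, then $\|\phi(B)\tilde v\|\ge\frac12\|\phi\|_\nu$.*

**Proof:** Let $y\in\mathcal P_M$ be a unit vector, so that $\|y\|_\infty\le M^{1/2}$. Then
$$\langle\tilde v-v,y\rangle=\langle\tilde h(s-1),y\rangle-\langle\tilde hs,y-\Pi y\rangle.$$
The last term is $\lesssim(M/n)^{1/2}$ by (11). In the first term, replace $\tilde h$ by $\tilde h_\circ$ with $m=\lfloor n^{1/4}/2\rfloor$. By (16), this changes it by $\lesssim(M/m)^{1/2}$. The new term involves only the first $M+m$ coefficients of $s-1$, and is $\lesssim n^{-1/4}$ by (17). Hence
$$\|P_M(\tilde v-v)\|\lesssim n^{-1/16}.$$

Let $\chi$ be the polynomial that equals $|\phi|^2$ on the real line. By Lemma 4 and the last estimate, consecutive numbers in the list
$$\langle\tilde v,\chi(B)\Pi v\rangle,\qquad\langle\tilde v,y_\chi\rangle,\qquad\langle v,y_\chi\rangle,\qquad\langle v,\chi(\mathcal T)v\rangle$$
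differ by $\lesssim n^{-1/40}\|\phi\|_\infty^2$. The first number is $\langle\phi(B)\tilde v,\phi(B)\Pi v\rangle$, and the last is $\|\phi\|_\nu^2$. Moreover,
$$\|\phi(B)\Pi v\|\le\|\phi\|_\nu+n^{-1/40}\|\phi\|_\infty.$$
By (15) and (3), these errors are negligible compared with $\|\phi\|_\nu^2$ and $\|\phi\|_\nu$, respectively. The Cauchy–Schwarz inequality completes the proof. □

## 4. The Size of the Residuals.

The number $w_0$ is $a(0)$ times the first entry of $C_n^{-1}b$. For flat right hand sides, it determines the size of the residuals.

**Theorem 2.** *If $b$ is flat, then $\|r_q\|\approx|w_0|\rho^q$ for $1\le q\le n^\eta$.*

**Proof:** In (6), take $p=(1-\lambda/h_1)\psi_{q-1}/\psi_{q-1}(0)$. Since $\|\tilde v\|\lesssim1$, we get
$$\|r_q\|\lesssim\|u^{(q)}\|\lesssim|w_0|\rho^q.$$
For the lower bound, write $\omega(B)u^{(q)}=w_0\phi(B)\tilde v$, where $\phi=p_q\omega/(\lambda-h_1)$. This polynomial has degree less than $q+k$, and $|\phi(0)|\ge\alpha^{k-1}$. Lemmas 5 and 3 give $\|\omega(B)u^{(q)}\|\gtrsim|w_0|\rho^q$. By Theorem 1,
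$$\|r_q\|\gtrsim\frac{\|\omega(B)u^{(q)}\|^{2l}}{\|u^{(q)}\|^{2l-1}}\gtrsim|w_0|\rho^q.\qquad\square$$

Write $a=(1-z)^l\tilde a$. Then $|\tilde a(1)|\approx1$, and the moduli of the coefficients of $\tilde a$ have sum $\lesssim1$.

**Lemma 6.** *The vector of all ones is flat, and for this vector*
$$\Big|\,|w_0|-\frac{l!}{(2l)!}\,\frac{n^l}{|\tilde a(1)|}\,\Big|\lesssim n^{l-1/2}.$$

**Proof:** Let $\varphi(t)=t^l(1-t)^l$, and put
$$x=n^{2l}\sum_{j=0}^{n-1}\varphi(j/n)z^j,\qquad w^\circ=\tilde a(1)\,n^l\sum_{j=0}^{n+d-1}\varphi^{(l)}(j/n)z^j.$$
Multiplication by $(1-z)^l$ takes $l$-th differences. So for $d\le j<n$, the $j$-th coefficients of $ax$ and $w^\circ$ differ by $\lesssim n^{l-1}$. For the other $2d$ indices both coefficients are $\lesssim n^l$, since $\varphi$ vanishes to order $l$ at $0$ and $1$. Hence $\|w^\circ-ax\|\lesssim n^l$.

The coefficients of $w^\circ$ form a polynomial of degree $l$ in $j$, and $\varphi^{(2l)}=(-1)^l(2l)!$. Thus $A^*w^\circ=(2l)!\,|\tilde a(1)|^2b$, and so
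$$(2l)!\,|\tilde a(1)|^2\,w=\Pi w^\circ=w^\circ-e,\qquad e\perp V,\quad\|e\|\lesssim n^l.\tag{18}$$
By (9), the coefficients of $e$ with index at most $L$ are $\lesssim n^{l-1/2}$. Since $\varphi^{(l)}(0)=l!$, this gives the estimate for $w_0$.

Consecutive coefficients of $w^\circ$ differ by $\lesssim n^{l-1}$, and its two end coefficients are $\lesssim n^l$. Therefore $\|s\|\lesssim1$, and the first $\lfloor n^{1/4}\rfloor$ coefficients of $s-1$ are $\lesssim n^{-1/2}$. This proves (17). □

Let $Q_n(\epsilon)$ be the least $q$ for which $\|r_q\|\le\epsilon\|b\|$. We can now state the main theorem.

**Theorem 3.** *Assume (1)–(3), with $f/g$ nonconstant, and let $b$ be the vector of all ones. Then*
$$\Lambda^{-c}\,n^{l-1/2}\rho^q\le\frac{\|r_q\|}{\|b\|}\le\Lambda^c\,n^{l-1/2}\rho^q,\qquad1\le q\le n^\eta.\tag{19}$$
*Consequently, uniformly for $\exp(-n^{\eta/2})\le\epsilon<1$,*
$$Q_n(\epsilon)=\frac{(l-\frac12)\log n+\log(1/\epsilon)+O(\log\Lambda)}{\log(1/\rho)}.\tag{20}$$

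**Proof:** Since $\|b\|=n^{1/2}$, (19) follows from Theorem 2 and Lemma 6. Its upper bound shows that $Q_n(\epsilon)\le n^\eta$. Taking logarithms in (19) gives (20). Rounding to an integer is covered by the error term, because $\log(1/\rho)\le\log\Lambda$. □

For fixed $g$, the error in (20) is $O(1)$, and the first step increases the residual by a factor of order $n^{l-1/2}$. By the corollary in §2, no other right hand side needs more than a bounded number of additional steps.

One might hope to avoid the delay by minimizing the Euclidean residual, as right preconditioned GMRES does. The next theorem shows that this does not help.

**Theorem 4.** *Under the assumptions of Theorem 3, let $1\le q\le n^\eta$. Then every $x\in\mathcal K_q$ satisfies*
$$\frac{\|b-T_nx\|}{\|b\|}\ge1-(q\Lambda)^c\big(n^{1/2-l}\rho^{-q}+n^{-1/2}\big).\tag{21}$$

**Proof:** In this proof, $\preceq$ denotes inequality up to a factor $(q\Lambda)^c$. Put $\mu=n^{1/2-l}\rho^{-q}$. In (5), write $p=p(h_1)+(\lambda-h_1)\phi$. The residual is then
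$$r=p(h_1)b+A^*u,\qquad u=w_0\phi(B)\tilde v.$$
We may assume that $\phi\ne0$ and $\|r\|\le n^{1/2}$. We may also assume that $\mu$ is smaller than any prescribed negative power of $q\Lambda$, since otherwise (21) is trivial for a large enough $c$.

Let $X=|w_0|\,\|\phi\|_\infty$. Clearly $\|u\|\preceq X$. Lemma 5, (15) and (4) give
$$X\preceq|w_0|\,\|\omega\phi\|_\nu\le2\|\omega(B)u\|.$$
Hence $X\preceq\|A^*u\|$ by Theorem 1. On the other hand, (4) and Lemma 6 give
$$|1-p(h_1)|=h_1|\phi(0)|\preceq\mu Xn^{-1/2}.$$
Thus
$$X\preceq\|A^*u\|\le\|r\|+|p(h_1)|\,n^{1/2}\preceq n^{1/2}+\mu X.$$
As $\mu$ is small, $X\preceq n^{1/2}$. It follows that $|1-p(h_1)|\preceq\mu$ and $\|u\|\preceq n^{1/2}$.

Finally, $ab=(1-z)^{l-1}\tilde a\,(1-z^n)$ has bounded norm. Therefore
$$\frac{\|r\|}{\|b\|}\ge\frac{|\langle r,b\rangle|}n\ge|p(h_1)|-\frac{|\langle u,ab\rangle|}n\ge|p(h_1)|-\frac{c\|u\|}n,$$
and (21) follows. □

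For fixed $g$, there is thus a cutoff at
$$q^*=\frac{(l-\frac12)\log n}{\log(1/\rho)}.$$
Up to step $q^*-O(\log\log n)$, the smallest residual available in $\mathcal K_q$ is $(1-o(1))\|b\|$. At step $q^*+O(1)$, PCG has reached any prescribed tolerance.

## 5. Generating Functions with a Unique Zero.

In this section $k=1$, so that $\sigma=1-z$. We first show that, when $l\ge2$, the delay also occurs for typical right hand sides.

**Theorem 5.** *Assume (1)–(3), with $k=1$ and $f/g$ nonconstant. Let $b$ have independent standard normal entries. With probability at least $1-1/\Lambda$,*
$$\frac{\|r_q\|}{\|b\|}\approx n^{l-1}\rho^q\qquad\text{for all }1\le q\le n^\eta.$$

**Proof:** Apply Lemma 1 to $w$ with $m=\lfloor\delta n\rfloor$, and use (7). The linear maps $b\mapsto w_0$ and $b\mapsto(w_j-w_{j+1})_{0\le j<L}$ have norms $\lesssim n^{l-1/2}$ and $\lesssim n^{l-1}$, respectively. By Lemma 6, the first norm is also $\gtrsim n^{l-1/2}$.

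Let $w^\#=AC_n^{-1}b^\#$, and note that $b^\#$ has the same distribution as $b$. By Markov's inequality and the boundedness of the normal density, the following hold together with probability at least $1-1/\Lambda$:
$$\|b\|\approx n^{1/2},\qquad|w_0|\approx n^{l-1/2},\qquad|w_0^\#|\lesssim n^{l-1/2},\qquad\sum_{j<n^{1/4}}|w_j-w_{j+1}|^2\lesssim n^{1/4}n^{2l-2}.$$
These imply the second condition in (17). They also give
$$\|P_L(\sigma w)\|\lesssim|w_0|+n^{l-1}\|b\|\lesssim n^{l-1/2},$$
and the same bound for $w^\#$. The reflection argument that led to (13) yields $\|\sigma w\|\lesssim n^{l-1/2}$. Hence $b$ is flat, and Theorem 2 applies. □

For fixed $g$ and $\epsilon$, we may take $\Lambda$ to be an arbitrarily large constant. Thus $Q_n(\epsilon)-(l-1)\log n/\log(1/\rho)$ is bounded in probability.

Next we determine the constant in (19) for the preconditioner of [3]. Suppose that $h$ is even and strictly monotone on $[0,\pi]$. Define $\vartheta(t)\in[0,\pi]$ by $h(\vartheta(t))=\lambda(t)$, and put
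$$S_1=\exp\Big(\frac1\pi\int_0^\pi\frac{1-\rho^2}{1-2\rho\cos t+\rho^2}\,\log\Big[|\lambda(t)-h_1|\,\lambda'(t)\cot\frac{\vartheta(t)}2\Big]dt\Big),$$
$$S_2=\frac1\pi\int_0^\pi g(\vartheta(t))\,dt.$$

**Theorem 6.** *Let $f$ satisfy (1) with $k=1$, let $g=(2-2\cos\theta)^l$, and let $h=f/g$ be even and strictly monotone on $[0,\pi]$. Let $b$ be the vector of all ones. As $q,n\to\infty$ with $q\le n^\eta$,*
$$\frac{\|r_q\|}{\|b\|}=(\gamma+o(1))\,n^{l-1/2}\rho^q,\qquad\gamma=\frac{l!}{(2l)!}\,\frac{\sqrt{2S_1S_2}}{h_1\rho}.\tag{22}$$

**Proof:** Here $a=(1-z)^l$ and $\Lambda$ is constant. Let $\chi_j$ be the orthonormal polynomials of $\nu$. By (14),
$$2\pi\nu'(\lambda(t))=|\lambda(t)-h_1|\cot(\vartheta(t)/2).$$
The bound $\nu'\gtrsim|\Omega|$ shows that $\nu$ satisfies Szegő's condition. For such measures it is known [17, Chapter XII], [11] that, as $j\to\infty$,
$$|\chi_j(0)|\sim S_1^{-1/2}\rho^{-j},\qquad\int\Gamma\chi_j^2\,d\nu\to\frac1\pi\int_0^\pi\Gamma(\lambda(t))\,dt\tag{23}$$
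for every continuous function $\Gamma$.

Put $N=n+l$ and $Ru(z)=(-1)^lz^{N-1}u(1/z)$. This unitary involution acts on $V$ by reversing the coefficients of $x$ in $u=ax$. It commutes with $\Pi$ and $B$, and $Rw=w$. By (10), (7) and this symmetry,
$$s=1-(-1)^lz^N+O(n^{-1/2})$$
in norm. Since $R\tilde h=-(-1)^lz^N\tilde h$, we get $\tilde v=(I+R)\Pi v+O(n^{-1/2})$. With $\varepsilon=n^{-1/50}$, Lemma 4 and (15) give, for $\deg\phi\le q$,
$$\phi(B)\tilde v=(I+R)y_\phi+O(\varepsilon)\|\phi\|_\nu,\qquad y_\phi=\phi(\mathcal T)v+O(\varepsilon)\|\phi\|_\nu.\tag{24}$$

The vectors $y_\phi$ and $Ry_\phi$ are supported on the first and the last $M$ indices, respectively. By (18), the coefficients of $w$ are $O(n^l)$, while $\|w\|$ has order $n^{l+1/2}$. Hence, for $\deg\phi,\deg\chi\le q$,
$$\langle\phi(B)\tilde v,\chi(B)\tilde v\rangle=2\langle\phi,\chi\rangle_\nu+O(\varepsilon)\|\phi\|_\nu\|\chi\|_\nu,$$
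$$\langle\phi(B)\tilde v,w\rangle=O(\varepsilon)\|\phi\|_\nu\|w\|.$$

Now write $p_q=p_q(h_1)+(\lambda-h_1)\phi$, so that $u^{(q)}=p_q(h_1)w+w_0\phi(B)\tilde v$. The orthogonality of $u^{(q)}$ to $w$ gives
$$|p_q(h_1)|\,\|w\|=O(\varepsilon)|w_0|\,\|\phi\|_\nu.$$
Its orthogonality to $\chi(B)\tilde v$ for $\deg\chi\le q-2$ then gives $\langle\phi,\chi\rangle_\nu=O(\varepsilon)\|\phi\|_\nu\|\chi\|_\nu$. Thus $\phi=\kappa_q(\chi_{q-1}+\phi_1)$ for a scalar $\kappa_q$ and a polynomial $\phi_1$ of degree at most $q-2$ with $\|\phi_1\|_\nu=O(\varepsilon)$.

In the identity $1=p_q(h_1)-h_1\phi(0)$, we have $p_q(h_1)=O(\varepsilon)|\kappa_q|$, and $\phi_1(0)=O(\varepsilon)\rho^{-q}$ by (15). By (23),
$$|\kappa_q|\sim S_1^{1/2}\rho^{q-1}/h_1.$$

Let $\xi_q=\chi_{q-1}(\mathcal T)v$. The vector $A^*Ry_\phi$ is the reversal of $A^*y_\phi=T[\bar a]y_\phi$, and their supports are disjoint. So (24) gives
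$$\|r_q\|^2=|w_0\kappa_q|^2\big(2\|T[\bar a]\xi_q\|^2+O(\varepsilon)\big).$$
By monotonicity, $g=\Gamma(h)$ for a continuous $\Gamma$. For continuous symbols, $T[\varphi_1]T[\varphi_2]-T[\varphi_1\varphi_2]$ is compact [1]. Hence $T[a]T[\bar a]-\Gamma(\mathcal T)$ is compact. The $\xi_q$ are orthonormal, so by (23),
$$\|T[\bar a]\xi_q\|^2=\int\Gamma\chi_{q-1}^2\,d\nu+o(1)\to S_2.$$
Lemma 6 supplies $|w_0|$, and (22) follows. □

## 6. Band-width and Computational Cost.

A product with $T_n$ by the Fast Fourier Transform takes of order $n\log n$ operations. For fixed $g$ with $f/g$ nonconstant, Theorem 3 therefore shows that the method takes of order $n\log^2n$ operations to pass the residual test for the vector of ones.

The band-width can grow like $\log n$ without changing the order of the cost of a step. We now determine when this restores a bounded number of steps. Call a sequence $g_n$ *admissible* if it satisfies (2) with $K$ independent of $n$. Let $d_n$ and $\rho_n$ be the corresponding degrees and convergence factors. We allow $\rho_n=0$, in which case one step solves the system.

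**Theorem 7.** *Let $f$ satisfy (1), let $b$ be the vector of all ones, and fix $0<\epsilon<1$.*

*(i) For an admissible sequence with $d_n=n^{o(1)}$, the counts $Q_n(\epsilon)$ are bounded if and only if $\rho_n\le n^{-\delta}$ for some $\delta>0$ and all large $n$.*

*(ii) There is an admissible sequence with $d_n=O(1)$ and bounded counts if and only if $f$ is a trigonometric polynomial.*

*(iii) There is an admissible sequence with $d_n=O(\log n)$ and bounded counts if and only if $f$ is analytic on the circle.*

**Proof:** The condition in (i) is sufficient by (8). Conversely, let $\delta$ be small, and suppose that $\rho_n>n^{-\delta}$ for some large $n$. Then $\Lambda=2d_n/\rho_n\le n^{2\delta}$, so (3) holds, and (20) gives $Q_n(\epsilon)\ge1/(4\delta)$. If the counts are bounded, this is impossible for sufficiently small $\delta$.

Let $\mathcal E_d(F)$ be the uniform distance from $F$ to the trigonometric polynomials of degree at most $d$. Since $F-\alpha G=(h-\alpha)G$,
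$$\mathcal E_{d_n}(F)\le c\rho_n.\tag{25}$$
By (i), bounded counts force $\mathcal E_{d_n}(F)\le cn^{-\delta}$ for all large $n$. If $d_n$ is bounded, $F$ is therefore a trigonometric polynomial. If $d_n=O(\log n)$, then $\mathcal E_d(F)$ decays exponentially in $d$, and $F$ is analytic by Bernstein's theorem [7]. In both cases $f$ has the same property.

For the converse in (ii), take $g_n=f$. In (iii), $F$ is analytic because $f$ is. For large $n$, take $G$ to be the Fourier partial sum of $F$ of degree $\lceil\log n\rceil$. Then $\rho_n\le n^{-\delta}$ for some $\delta>0$. □

For $f=\theta^4$, the derivative of $F$ jumps at $\pi$. Its Fourier coefficients therefore have exact order $j^{-2}$, and (25) gives $\rho_n\ge cd_n^{-2}$. By (20), every admissible sequence with $d_n=O(\log n)$ needs at least a constant times $\log n/\log\log n$ steps. By (8), the choice $G=\mathcal J_{\lceil\log n\rceil}F$ attains this order. So the counts remain unbounded for this example even when the condition numbers tend to one, as they do in [15].

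## 7. An Example and Concluding Remarks.

Consider again $f=\theta^4$ with $g=(2-2\cos\theta)^2$. Here $h=(\theta/(2\sin\frac\theta2))^4$ increases on $[0,\pi]$ from $1$ to $\pi^4/16$, so Theorem 6 applies, with
$$\rho=\frac{\pi^2-4}{\pi^2+4}=0.423\ldots$$
Asymptotically, each doubling of $n$ adds on average $\frac32\log2/\log(1/\rho)=1.21$ iterations.

A coarse quadrature gives the approximate values $S_1=0.27$, $S_2=11.0$ and $\gamma=0.48$. Table 1 compares the counts published in [3] with the solution $q$ of $0.48\,n^{3/2}\rho^q=10^{-7}$. No new runs of the method were made, and the proofs do not depend on this comparison.

| $n$ | 64 | 128 | 256 | 512 |
|---|---|---|---|---|
| Count reported in [3] | 20 | 24 | 27 | 29 |
| Value predicted by (22) | 25.1 | 26.4 | 27.6 | 28.8 |

Table 1. Iterations for $f(\theta)=\theta^4$ and $\epsilon=10^{-7}$.

Formula (22) is asymptotic, and it overestimates the count when $q$ is not small compared with $n$. At $n=512$ it already gives the published value. The shrinking increments in [3] are thus consistent with an approach to the slope $1.21$ per doubling.

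The condition number bounds of [3], [5] and [15] are not affected by our results. Nor is the bound on the energy norm of the error: a stopping test based on $(r_q^*C_n^{-1}r_q)^{1/2}=\|u^{(q)}\|$, which PCG computes in any case, is met after a bounded number of steps. Our theorems show that this guarantee does not carry over to the Euclidean test used in the experiments. They assume exact arithmetic and a Lipschitz factor $F$. We do not know whether the $O(\log\log n)$ window that follows from Theorem 4 can be reduced to $O(1)$ for all such $F$.
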